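# A Weyl law for the principal angles of phase retrieval with a fixed support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a solution, iterative phase retrieval is governed by the principal angles between the support subspace and the tangent space of the Fourier modulus constraint. We determine every one of these angles, up to constant factors, for a complex Gaussian object on a fixed support in $d\ge2$ dimensions, oversampled by more than two along each axis. If the boundary of the support has dimension $d-\alpha$, in a uniform sense, then $\sin^2\theta_j\asymp(j/N)^{\alpha/d}$, where $N$ is the number of Fourier samples. Rectangles, disks and all other Lipschitz shapes have $\alpha=1$. For a support of diameter $n$, the mean square Frobenius norm of $\nu\le n^\alpha$ steps of the linearized difference map therefore decays as $\nu^{-d/\alpha}$, where random matrix theory predicts exponential decay. The relaxation time is of order $n^\alpha$. No choice of the map's parameters improves this order, whereas roughening the support does.

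## 1. Introduction

In diffractive imaging of an isolated object, the modulus of the Fourier transform is recorded on a grid of $N$ points. The missing phases are recovered from the knowledge that the object vanishes outside a support $S$. The usual algorithms combine the projection $\Pi_1$ onto objects with this support and the projection $\Pi_2$ onto objects with the recorded modulus. A general scheme of this kind is Elser's difference map [1, 2],
$$\rho\mapsto\rho+\beta(\Pi_1\circ f_2-\Pi_2\circ f_1)(\rho),\qquad f_i=(1+\gamma_i)\Pi_i-\gamma_i .\tag{1}$$

Elser [1] measured local convergence by the Frobenius norm of one step of the linearized map, and compared the traces it involves with random matrix averages. For independent pixel values on a fixed support he found corrections that depend on the shape of the support, and left them undetermined. We ask what becomes of his measure after many steps, and which feature of the shape then controls it.

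The answer lies in the small principal angles between the two linearized constraints. For randomly oriented subspaces of the same dimensions there are none [3]. For the actual constraints, solutions are generically unique [4], and the smallest angle fixes the rate of the linearized Douglas–Rachford case of (1) [5]. Chen and Fannjiang [6] proved local geometric convergence with a random mask, without a rate in terms of the object's size. Zhang and Zhang [7] obtained quantitative stability on random supports of $O(\sqrt N)$ points. The closest work is that of Barnett, Epstein, Greengard and Magland [8]. They showed that the tangent space is spanned by combinations of translates of the object, and that these produce zero angles when the support constraint is loose.

Our main result is that, for an exact support, translates account for the order of magnitude of *all* the angles. The $j$th smallest value of $\sin^2\theta$ is comparable to the $j$th smallest of the numbers $|(S+t)\setminus S|/|S|$, $t\neq0$, with no logarithmic loss. The Minkowski dimension of the boundary, which for a vibrating drum enters only the remainder in Weyl's law [9], here sets the leading exponent.

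Section 2 states the theorem and proves its upper bound. Section 3 introduces the weighted estimates used for the lower bound. Section 4 shows that a nearly tangent perturbation is close to a slow modulation of the object's transform, and Section 5 bounds this modulation scale by scale. The angles are counted in Section 6, and Section 7 draws the consequences for the difference map. An average over zeros of random polynomials is left to the Appendix.

## 2. Supports and projections

### 2.1. The fixed support ensemble

Real space and Fourier space are both $\mathbb Z_M^d$, with $d\ge2$ and $N=M^d$. Distances $|\cdot|$ are taken periodically in the maximum norm. Fix $0<\alpha\le1$ and $C_0\ge1$. We assume
$$S\subset\{0,\dots,n-1\}^d,\qquad (2+1/C_0)\,n\le M\le C_0n .\tag{2}$$
Writing $S^u$ for the set of points within distance $u$ of $S$, we impose two conditions.

**(S1)** For $0<u\le n$ and $|t|\le n$,
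$$|S^u\setminus S|\le C_0(u/n)^\alpha n^d,\qquad |(S+t)\setminus S|\ge C_0^{-1}(|t|/n)^\alpha n^d .$$

**(S2)** For every coordinate $i$ and $C_0\le u\le n$, the part of $S$ in each of the slabs $r_i\le\min_Sr_i+u$ and $r_i\ge\max_Sr_i-u$ contains a lattice cube of side at least $u/C_0$.

These hold with $\alpha=1$ when $S=nK\cap\mathbb Z^d$ for a Lipschitz domain $K\subset(0,1)^d$. The first bound in (S1) is standard, and (S2) follows from the interior cone property at the extreme points. Each progression $r+\mathbb Zt$ that meets $S$ contains at most $\lceil n/|t|\rceil$ points of $S$ and at least one of $(S+t)\setminus S$, which gives the second bound in (S1).

Every $\alpha<1$ occurs too. Start from the full cube, with $n$ a power of two. For $u=1,2,4,\dots$ choose $\lfloor c(n/u)^{d-\alpha}\rfloor$ dyadic cubes of side $8u$, all disjoint and inside the central cube of side $n/2$. There is room for them if $c$ is small. Delete from each a concentric hole of side $2u$. A shift with $u\le|t|<2u$ covers at least half of each such hole, and shifts of order $n$ are handled by progressions. Summing over the holes gives the upper bound in (S1).

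Throughout, $n$ is sufficiently large. Constants $c,C$ may depend on $d,\alpha,C_0$ and the exponents $A,p$ below, but not otherwise on $n$, $M$ or $S$.

### 2.2. Linearized projections

Put $e_r(q)=\exp(2\pi\mathrm i\,r\cdot q/M)$. The *spectrum* of a function $\sum_r g_re_r$ is the set where $g_r\ne0$. The object has independent standard complex Gaussian values $\rho_r$ on $S$, and its normalized transform is
$$z=|S|^{-1/2}\sum_{r\in S}\rho_re_r .$$
Each $z(q)$ is standard complex Gaussian, and the covariance matrix of $z$ has norm $N/|S|\le C$.

The linearizations $\pi_1,\pi_2$ at the object are the orthogonal projections onto the real subspaces
$$\mathcal S=\{f:\text{ spectrum in }S\},\qquad \mathcal T=\{\mathrm iz\psi:\ \psi\text{ real}\}.$$
The distance from $f$ to $\mathcal T$ is the Euclidean norm of
$$\epsilon=\mathrm{Re}(\bar zf)/|z|,$$
the first order change in the Fourier modulus. Hence the sines of the principal angles are the singular values of $f\mapsto\epsilon$ on $\mathcal S$. The global phase direction $\mathrm iz$ has angle $0$, and $z$ has angle $\pi/2$. Let $\theta_1\le\dots\le\theta_{2|S|-2}$ be the other angles, which belong to $\mathcal S_0=\mathcal S\ominus\mathbb Cz$.

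**Theorem.** *Assume (2), (S1) and (S2). With probability at least $1-e^{-cn}$,*
$$\sin^2\theta_j\le C(j/N)^{\alpha/d}\quad\text{for all }j.\tag{3}$$
*For every $A>0$, every $j$ and $1\le\lambda\le n$,*
$$\mathbb P\left\{\sin^2\theta_j<\lambda^{-1}(j/N)^{\alpha/d}\right\}\le C\lambda^{-A}.\tag{4}$$

### 2.3. Translates

The trial vectors for (3) are the translates used in [8]. Outside an event of probability $e^{-cn}$, three things hold:

- the average of $|z|^2$ over $q$ is at least $1/2$;
- the average of $|z|^4$ is at most $C$, by Gaussian concentration of the $\ell^4$ norm;
- for each $0<|t|\le n$, the sum of $|\rho_r|^2$ over $r\in S$ with $r+t\notin S$ is at most twice its mean, since it has at least $cn^{d-1}$ terms.

For an integer $1\le b\le n$, the real functions $\psi$ with spectrum in $|t|\le b$ form a space of dimension $v=(2b+1)^d$. On it, the form $\|z\psi\|^2$ has trace at least $v/2$, and its squared eigenvalues sum to at most $Cv$. So at least $c_1v$ of its eigenvalues exceed $1/4$.

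The form $\|(1-\pi_1)z\psi\|^2$ has trace
$$\sum_{|t|\le b}\frac1{|S|}\sum_{r\in S,\ r+t\notin S}|\rho_r|^2\le Cv(b/n)^\alpha ,$$
so all but $c_1v/2$ of its eigenvalues are at most $C(b/n)^\alpha$. The ratio of the second form to the first is therefore at most $C(b/n)^\alpha$ on a subspace of dimension at least $c_1v/2$. The min-max principle with $b=\lceil Cj^{1/d}\rceil$ gives (3), which is trivial if this $b$ exceeds $n$.

## 3. Weighted bounds

The local inequalities behind (4) have random, unbounded constants, which we carry along as weights. Let $\Omega$ be an event, to be fixed in Section 4, and let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable, $p\ge2$.

Let $u(q)$ depend on the object and on $f\in\mathcal S$. We write $[u]_p\le a$ if there are weights $W(q)\ge0$, depending on the object but not on $f$, such that
$$\max_q\|W(q)\|_p\le a,\qquad \sum_q\frac{|u(q)|^2}{W(q)^2}\le\|\epsilon\|^2\quad\text{on }\Omega,\text{ for all }f\in\mathcal S .$$
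Here $0/0=0$. This quantity is subadditive. If $W_1,W_2$ give the bounds $a_1,a_2$ for $u_1,u_2$, then by Cauchy–Schwarz $W^2=(a_1+a_2)(W_1^2/a_1+W_2^2/a_2)$ serves for $u_1+u_2$.

There is also a rule for kernels. Suppose $|v(q)|\le\sum_{q'}|K(q,q')||u(q')|$, where $K$ does not depend on $f$ and $\|K(q,q')\|_{p''}\le\kappa(q-q')$. Then
$$[v]_p\le[u]_{p'}\sum_q\kappa(q),\qquad \frac1p=\frac1{p'}+\frac1{p''}.\tag{5}$$
To see this, give $v$ the squared weight $(\sum\kappa)\sum_{q'}|K(q,q')|^2W(q')^2/\kappa(q-q')$ and apply the Cauchy–Schwarz, Minkowski and Hölder inequalities. No independence between $K$ and $W$ is needed. When $K$ has all moments, $p$ can be taken arbitrarily close to $p'$.

A multiplier $\mu(r)$ acts by convolution with $\check\mu=N^{-1}\sum_r\mu(r)e_r$. Call it *smooth at scale $b$* if its differences of each order $0\le l\le d+1$ are bounded by $Cb^{-l}$. Put $s=b/M$ and $\langle sq\rangle=1+s|q|$. If such a $\mu$ is supported on at most $\phi N$ points, summation by parts and Parseval's identity give
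$$|\check\mu(q)|\le C\phi\langle sq\rangle^{-d-1},\qquad\sum_q\langle sq\rangle^{2d+2}|\check\mu(q)|^2\le C\phi .\tag{6}$$

Fix a smooth $\eta$ equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$, and let $\omega_b(t)=\eta(t/b)-\eta(2t/b)$. Let $\Delta_i$ be the forward difference in $q_i$, with multiplier $\delta_i(t)=e^{2\pi\mathrm it_i/M}-1$. If $\mu$ is $\omega_b$, or is $1-\eta(t/b)$ with $b=n/200$, then
$$[\check\mu*u]_p\le C_k\,s^{-k}\sum_i[\Delta_i^ku]_p .\tag{7}$$
Indeed $\mu=s^{-k}\sum_i\mu_i\delta_i^k$, where $\mu_i=s^k\mu\bar\delta_i^k/\sum_l|\delta_l|^{2k}$ is smooth at scale $b$ with $\phi\le Cs^d$. Thus (5) and (6) apply.

## 4. Local rigidity of the phase

Fix $A$ and $p$. In this Section we construct an integer $k$, an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-A}$, and a decomposition
$$f=z\psi_0+h,\qquad [h]_p\le C,\qquad[\Delta_i^k\psi_0]_p\le C\quad(1\le i\le d),\tag{8}$$
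where $\psi_0$ is linear in $f$ and has spectrum in $|t|\le n/100$. Three integers are chosen in turn: $m>4p$, then $k$, then a block size $R$.

We work with the ratio $\psi=f/z$, as in the stability theory of Gabor phase retrieval [10]. Treating rows and columns through the zeros of one-variable polynomials is an old idea [11]. A single row gives only a heavy-tailed estimate, and we will use the redundancy of the rows to discard the worst ones.

### 4.1. One line

Translate $S$ so that $\min_Sr_i=0$ for all $i$. On a line through $q$ in direction $i$, the functions $z$ and $f$ are polynomials $Z$ and $F$ in $w=e^{2\pi\mathrm iq_i/M}$, of degree at most $L=\max_Sr_i$. Write $w_q$ for the value of $w$ at $q$, and $G^*(w)=w^L\overline{G(1/\bar w)}$.

Almost surely $Z$ has degree $L$, its zeros are simple and nonzero, and none is shared with $Z^*$. (Each failure is an algebraic condition on the coefficients that $2+w^L$ does not satisfy.) In particular no zero lies on the unit circle.

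The polynomial $H=Z^*F+ZF^*$ satisfies $|H(w_x)|=2|z(x)\epsilon(x)|$ at the samples $x$ on the line. With $x$ ranging over this line, define
$$X_i(q)=\max_x\frac{|z(x)|}{\langle x-q\rangle},\qquad \epsilon_i(q)^2=\sum_x\frac{\epsilon(x)^2}{\langle x-q\rangle^2}.$$
Every moment of $X_i$ is bounded, $[\epsilon_i]_\infty\le C$, and $|H(w_x)|\le2X_i(q)\epsilon_i(q)\langle x-q\rangle^2$.

By (2), $\deg H\le(1-c)M$. A smooth cutoff on the coefficients therefore reproduces $H$ on the circle from its samples, with a kernel bounded by $C(1+n|w-w_x|)^{-4}$. This gives
$$|H(w)|\le CX_i(q)\epsilon_i(q)\,(1+n|w-w_q|)^2\tag{9}$$
for $|w|=1$. The maximum principle, applied to $H(w)/(1+n(1-\bar w_qw))^2$, extends (9) to the disk.

At a zero $\zeta$ of $Z$, the residue of $F/Z$ is $H(\zeta)/(Z'(\zeta)Z^*(\zeta))$. The poles outside the disk are the reflections of the poles of $F^*/Z^*$ inside it, whose residues have the same form. Hence on the circle
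$$\psi=\text{const}+\Phi_Z+\overline{\Phi_{Z^*}},\qquad \Phi_G(w)=\sum_{G(\zeta)=0,\ |\zeta|<1}\frac{H(\zeta)}{G'(\zeta)G^*(\zeta)(w-\zeta)} .$$

Put $y=n(1-|\zeta|)$ and $\ell=1+n|\zeta-w_q|$. Then
$$|\Delta_i^k(w_q-\zeta)^{-1}|\le Cn(1+1/y)\ell^{-k-1}.$$
For large $\ell$ this follows from the $k$th derivative, and for bounded $\ell$ each term is at most $n/y$. Combining with (9),
$$|\Delta_i^k\psi(q)|\le C\,Y_i(q)X_i(q)\epsilon_i(q),\qquad Y_i(q)=\sum_{G=Z,Z^*}\ \sum_{G(\zeta)=0,\ |\zeta|<1}\frac{n(1+1/y)\,\ell^{1-k}}{|G'(\zeta)G^*(\zeta)|}.\tag{10}$$

Split $Y_i=Y_i^{\rm near}+Y_i^{\rm far}$, according as $|\zeta|\ge1/2$ or $|\zeta|<1/2$. Let $\Omega$ be the event that every $Y_i^{\rm far}(q)\le1$. The Appendix shows that, if $k$ is large in terms of $m,d,A$, then
$$\mathbb P(\Omega^c)\le Cn^{-A},\qquad \mathbb E\prod_{a=1}^mY_i^{\rm near}(q^{(a)})^{1/4}\le C_R .\tag{11}$$
The second bound holds for every $R$ and any points $q^{(a)}$, within distance $R$ of one another, that lie on distinct lines in direction $i$.

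### 4.2. Blocks

Consider the block $B_q=q+\{0,\dots,R-1\}^d$ and the axis-parallel segments that cross it. Give a segment in direction $i$ the score $\max Y_i^{\rm near}$, taken over its points. In each direction, mark the $m-1$ segments of highest score.

Let $U(q)$ be the highest unmarked score. By (11), $\mathbb P\{U(q)>\lambda\}\le C\lambda^{-m/4}$, so $U$ has bounded moments of every order below $m/4$. Let $E_q$ be the set of points of $B_q$ all of whose segments are marked. Since $d\ge2$, we have $|E_q|\le m^2$.

Let $\mathcal P$ be the space of polynomials of degree less than $k$ in each variable. We need an elementary relative of low-degree testing [12].

*For large $R$, a function $g$ on $B_q$ that is a polynomial of degree less than $k$ on each unmarked segment agrees outside $E_q$ with an element of $\mathcal P$.*

Delete the fewer than $d^2m$ coordinate hyperplanes that contain a marked segment. What remains is a product set meeting no marked segment. By Lagrange interpolation $g$ equals some $P\in\mathcal P$ on it. Thus $g\ne P$ at no more than $d^2mR^{d-1}$ points.

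Suppose $g\ne P$ at a point of an unmarked segment. Then $g\neq P$ at more than $R-k$ points of that segment. Take the other directions in turn. At each stage, the points found so far lie on distinct segments in the new direction. Fewer than $m$ of these are marked, and each of the others carries more than $R-k$ points where $g\ne P$. We end with at least $(R-k-m)^d$ such points, a contradiction for large $R$. This proves the statement.

Now let $P_q\in\mathcal P$ be the least squares fit to $\psi$ on $B_q\setminus E_q$, and put $\mathcal R(q)=\max_{B_q\setminus E_q}|\psi-P_q|$. The residual of the fit is linear in $\psi$ and vanishes whenever the $k$th differences within unmarked segments do. It is therefore bounded by a constant times those differences, uniformly over the finitely many markings. By (10), on $\Omega$,
$$\mathcal R(q)\le C(1+U(q))\sum_i\sum_{x\in B_q}X_i(x)\epsilon_i(x).$$
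So (5) gives $[\mathcal R]_{p'}\le C$ for some $p'>p$.

For large $R$, an element of $\mathcal P$ is determined by its values on the overlap of two blocks one step apart, even with $2m^2$ points removed. Passing along chains of such blocks and using equivalence of norms on $\mathcal P$, we get
$$|P_{q'}(x)-P_q(x)|\le C\sum_{|q''-q|\le R}\mathcal R(q'')\qquad(|q'-q|\le R,\ |x-q|\le R).$$

Define $\tilde\psi(q)=P_q(q)$. Let $E$ be the set of points that belong to $E_{q'}$ for every block $B_{q'}$ containing them. Each block holds at most $m^2$ points of $E$. Since $\Delta_i^kP_q=0$, the last inequality gives
$$[\Delta_i^k\tilde\psi]_{p'}\le C,\qquad[(\psi-\tilde\psi)1_{E^c}]_{p'}\le C.$$

Let $\psi_0$ be the result of applying the multiplier $\eta(200t/n)$ to $\tilde\psi$. By (5)–(7), $[\Delta_i^k\psi_0]_{p'}\le C$ and $[\tilde\psi-\psi_0]_{p'}\le C$. Therefore $h=z(\psi-\psi_0)$ satisfies
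$$[h1_{E^c}]_p\le C.\tag{12}$$

### 4.3. Exceptional samples

The first coordinate of the spectrum of $h$ lies in $[-0.01M,0.51M]$, and this lets us interpolate $h$ on $E$. Choose a function $\varphi$ on $\mathbb Z_M$ with spectrum in $[0.6M,0.7M]$, $\varphi(0)=1$ and $|\varphi(x)|\le C\langle x\rangle^{-2}$. Write $q+x$ for the point $x$ steps from $q$ in the first direction. Put
$$\varphi_q(x)=\varphi(x)\prod_a\frac{e^{2\pi\mathrm i\tau_a(x-a)/M}-1}{e^{-2\pi\mathrm i\tau_aa/M}-1},\qquad\tau_a=\left\lfloor\frac M{20m^2|a|}\right\rfloor,$$
where the product is over $0<|a|<R/2$ with $q+a\in E$.

There are at most $m^2$ factors, and each denominator has modulus at least $c/m^2$. So $|\varphi_q(x)|\le C_m\langle x\rangle^{-2}$ with $C_m$ independent of $R$. Moreover $\varphi_q(0)=1$, $\varphi_q(a)=0$, and the spectrum of $\varphi_q$ lies in $[0.6M,0.75M]$. Thus $\sum_x\overline{\varphi_q(x)}h(q+x)=0$, and for every $q$,
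$$|h(q)|\le C_m\sum_x\frac{|(h1_{E^c})(q+x)|}{\langle x\rangle^2}+C_m\sum_{|x|\ge R/2}\frac{|h(q+x)|}{\langle x\rangle^2}.$$

Take $R$ so large that the last kernel has mass at most $1/2$. Iteration bounds $|h|$ by the convolution of $|h1_{E^c}|$ with a deterministic kernel of bounded mass. Together with (5) and (12), this proves (8).

## 5. The boundary layer

Decompose
$$\psi_0=\text{const}+\sum_b\psi_b,\qquad\psi_b=\check\omega_b*\psi_0,$$
over the powers of two $1\le b<n/50$. By (7) and (8), $[\psi_b]_p\le Cs^{-k}$, where $s=b/M$. We now improve this, starting from (8) with $2p$ in place of $p$, to
$$[\psi_b]_p\le Cs^{-\alpha/2}.\tag{13}$$
The reason is that $z\psi_b$ has part of its spectrum in a layer of width $b$ outside $S$, where $f$ has none.

Let $\delta>0$ be small. Average the indicator of $\{2\delta b<\operatorname{dist}(r,S)\le5b\}$ against a smooth bump of radius $\delta b$, normalized on the lattice. The result $\chi$ takes values in $[0,1]$ and is smooth at scale $b$. It vanishes on $S^{\delta b}$ and outside $S^{6b}$, and equals $1$ on $S^{4b}\setminus S^{3\delta b}$. By (S1), it satisfies (6) with $\phi=Cs^\alpha$.

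Consider the random operator $\mathcal Ag=\bar z\,(\check\chi*(zg))$. Its mean $\mathbb E\mathcal A$ is the multiplier
$$\Lambda(t)=\frac1{|S|}\sum_{r\in S}\chi(r+t),$$
and $s^{-\alpha}\Lambda$ is smooth at scale $b$. For $b/4\le|t|\le4b$, (S1) gives
$$\Lambda(t)\ge\frac{|(S+t)\setminus S|-|S^{3\delta b}\setminus S|}{|S|}\ge cs^\alpha,$$
once $\delta$ is fixed small enough. Hence $\mu=s^\alpha\omega_b/\Lambda$, taken to be zero where $\omega_b=0$, is smooth at scale $b$ with $\phi=Cs^d$. (For bounded $b$ this needs only that $\mu$ is bounded.)

Since $\check\chi*f=0$, we have $\mathcal A\psi_0=-\bar z(\check\chi*h)$. Applying $\mu$,
$$s^\alpha\psi_b=-\check\mu*\big(\bar z(\check\chi*h)\big)-\check\mu*(\mathcal A-\mathbb E\mathcal A)\psi_0 .$$
Both $\mathcal A$ and $\mathbb E\mathcal A$ annihilate functions with spectrum in $|t|\le\delta b$. Also $\psi_{b'}=\check\eta_{b'}*\psi_{b'}$, where $\eta_{b'}(t)=\eta(t/2b')$. So
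$$s^\alpha\psi_b=-K_0h-\sum_{b'>\delta b/2}K_{b'}\psi_{b'},\tag{14}$$
with the kernels
$$K_0(q,q')=\sum_x\check\mu(q-x)\,\bar z(x)\,\check\chi(x-q'),$$
$$K_{b'}(q,q')=\sum_{x,x'}\check\mu(q-x)\,\check\chi(x-x')\,\check\eta_{b'}(x'-q')\,\big(\bar z(x)z(x')-\mathbb E\,\bar z(x)z(x')\big).$$

These are centered linear and quadratic forms in a Gaussian vector whose covariance has bounded norm. By Gaussian hypercontractivity, each of their $L^{p''}$ norms is at most a constant times the $\ell^2$ norm of their coefficients. To estimate the latter, use the pointwise bound in (6) for $\check\mu$, the square sum bound for $\check\chi$ and $\check\eta_{b'}$, and $\langle s(x+x')\rangle\le\langle sx\rangle\langle sx'\rangle$. With $s'=b'/M\ge\delta s/2$, this gives
$$\|K_0(q,q')\|_{p''}\le\frac{Cs^{\alpha/2}\,s^d}{\langle s(q-q')\rangle^{d+1}},\qquad\|K_{b'}(q,q')\|_{p''}\le\frac{Cs^{\alpha/2}\,s'^{\,d/2}\,s^d}{\langle s(q-q')\rangle^{d+1}} .$$
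Since $\sum_qs^d\langle sq\rangle^{-d-1}\le C$, (5) and (14) yield, for $2\le p_1<p_2\le2p$,
$$[\psi_b]_{p_1}\le Cs^{-\alpha/2}\Big(1+\sum_{b'>\delta b/2}s'^{\,d/2}\,[\psi_{b'}]_{p_2}\Big).\tag{15}$$

Suppose $[\psi_b]_{p_2}\le Cs^{-a}$ for all $b$, with $a\ge3/4$. As $d\ge2$, the sum in (15) is at most
$$C\sum_{b'>\delta b/2} s'^{\,1/4}s'^{\,3/4-a}\le Cs^{3/4-a}.$$
The exponent $a$ may therefore be replaced by $a-3/4+\alpha/2$, and in particular by $a-1/4$. Starting from $a=k$ we reach $a=3/4$ in $4k-3$ steps, and one more step gives $\alpha/2$. Lowering the moment order from $2p$ to $p$ over these finitely many steps proves (13).

## 6. Counting the small angles

Take $p>\max(2d/\alpha,2A)$. Let $W$ and $W_b$ be the weights of $h$ and $\psi_b$ supplied by (8) and (13) at moment order $2p$. Let $Q_b$ project onto functions with spectrum in $|t|\le2b$, and let $\pi_0$ project onto $\mathcal S_0$.

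For $f\in\mathcal S_0$ we have $f=\pi_0(h+\sum_bz\psi_b)$. So on $\Omega$ the map $f\mapsto\epsilon$ is injective on $\mathcal S_0$, and its inverse, defined on its range, is
$$T=\pi_0\Big(W\Gamma+\sum_bzQ_bW_b\Gamma_b\Big).$$
Here $\Gamma\epsilon=h/W$ and $\Gamma_b\epsilon=\psi_b/W_b$ are real linear contractions. The $j$th largest singular value of $T$ is $1/\sin\theta_j$.

Write $\|\cdot\|_{(p)}$ for the Schatten norm. For multiplication by a function $g$, Jensen's inequality gives a case of the Kato–Seiler–Simon bound [13],
$$\|gQ_b\|_{(2p)}^{2p}\le\operatorname{Tr}Q_b|g|^{2p}\le Cb^d\,N^{-1}\sum_q|g(q)|^{2p}.$$
Apply this to $z$ and $W_b$, and use Hölder's inequality for $(zQ_b)(Q_bW_b)$. We obtain
$$\mathbb E\|zQ_bW_b\|_{(p)}^p\le Cb^d(M/b)^{p\alpha/2},\qquad\mathbb E\|W\|_{(p)}^p\le CM^d .\tag{16}$$

Put $b_0=cj^{1/d}$, with $c$ so small that the terms of $T$ with $b\le b_0$, if any, have total real rank at most $j/2$. Let $T'$ be the sum of the remaining terms. Then
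$$(\sin\theta_j)^{-p}\le(2/j)\|T'\|_{(p)}^p.$$
The bounds (16) decrease geometrically in $b$, and the second has the form of the first with $b=M$. The triangle inequality therefore gives
$$\mathbb E\big[1_\Omega(\sin\theta_j)^{-p}\big]\le Cj^{-1}b_0^d(M/b_0)^{p\alpha/2}\le C(N/j)^{p\alpha/2d}.$$
Markov's inequality and $\mathbb P(\Omega^c)\le Cn^{-A}$ give (4). The Theorem is proved.

## 7. Convergence of the difference map

As in [1], linearize (1) at the object. Let $D_\perp$ be the restriction of the linearization to $(\mathcal S+\mathcal T)\ominus\mathbb R\,\mathrm iz$, which removes the directions that are always fixed. Put
$$a_1=-\beta\gamma_1,\qquad a_2=\beta\gamma_2,\qquad g=\beta^2(1+\gamma_1+\gamma_2).$$
On the nonzero spaces $\mathcal T\cap\mathcal S^\perp$ and $\mathcal S\cap\mathcal T^\perp$, the map multiplies by $1-a_1$ and $1-a_2$. On the plane of a principal angle $\theta$, direct multiplication gives
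$$D_\theta=\begin{pmatrix}1-a_2\sin^2\theta&(g/\beta)\sin\theta\cos\theta\\-\beta\sin\theta\cos\theta&1-a_1\sin^2\theta\end{pmatrix}.$$

If $D_\perp$ has spectral radius at most one, then $a_1,a_2\in[0,2]$, so $\operatorname{Tr}D_\theta\ge2-4\sin^2\theta$. Whatever the parameters, the spectral radius is thus at least $1-2\sin^2\theta_1$.

Now fix parameters in the range
$$0<a_1,a_2<2,\qquad0<g<a_1+a_2 ,\tag{17}$$
and allow constants to depend on them. This range includes $\gamma_2=-\gamma_1=1/\beta$ for $0<\beta^2<2$. It also includes the small-support optimum of [1], $\gamma_1=-1/\beta$ and $\gamma_2=(3-\beta)/(2\beta)$, for $0<\beta<\sqrt6-1$.

For $\theta>0$ we have $\det(D_\theta\pm1)>0$ and
$$1-\det D_\theta=\sin^2\theta\,(a_1+a_2-g\cos^2\theta-a_1a_2\sin^2\theta)\asymp\sin^2\theta ,$$
so both eigenvalues lie inside the unit circle. As $\theta\to0$, the matrix $(D_\theta-1)/\sin\theta$ tends to one with eigenvalues $\pm\mathrm i\sqrt g$. For small $\theta$ the eigenvalues of $D_\theta$ are therefore complex conjugates, with a uniformly conditioned eigenbasis. Using compactness for the other angles,
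$$\|D_\theta^\nu\|\le Ce^{-c\nu\sin^2\theta}\ \text{ for all }\theta,\qquad\|D_\theta^\nu\|\ge e^{-C\nu\sin^2\theta}\ \text{ for small }\theta .$$

Let $1\le\nu\le n^\alpha$ and $x_j=\nu(j/N)^{\alpha/d}$. For $x_j\ge1$, (4) with $\lambda=\sqrt{x_j}$ gives $\mathbb E\|D_{\theta_j}^\nu\|^2\le Cx_j^{-A/2}$. Taking $A>2d/\alpha$, the sum over all $j$ is at most $CN\nu^{-d/\alpha}$. The eigenvalues $1-a_i$ contribute only $O(Ne^{-c\nu})$. Conversely, by (3), each of the first $\lceil cN\nu^{-d/\alpha}\rceil$ angles contributes at least a constant. We have proved the following.

**Corollary.** *Assume (2), (S1) and (S2). With probability at least $1-e^{-cn}$, the spectral radius of $D_\perp$ is at least $1-Cn^{-\alpha}$ for all $\beta,\gamma_1,\gamma_2$ simultaneously. For fixed parameters satisfying (17), one minus the spectral radius is comparable to $\sin^2\theta_1$, hence of order $n^{-\alpha}$ in probability, and*
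$$\mathbb E\,\frac1N\operatorname{Tr}\,(D_\perp^\nu)^\dagger D_\perp^\nu\ \asymp\ \nu^{-d/\alpha}\qquad(1\le\nu\le n^\alpha).$$

For a disk or rectangle in the plane, the mean square error thus falls as $\nu^{-2}$, and the relaxation time is of order $n$ steps. The obstruction is particular to the family (1). Optimally relaxed alternating projections have rate $(1-\sin\theta_1)/(1+\sin\theta_1)$ on subspaces [14], so by the Theorem their relaxation time is of order $n^{\alpha/2}$.

We have determined orders of magnitude, not the constant in the Weyl law. The proof also does not cover real or non-Gaussian objects, or oversampling by a factor of two or less per axis.

## Appendix

We prove (11). On the $a$th line, the coefficient of $w^l$ in $Z$ is
$$|S|^{-1/2}\sum_{r\in S,\ r_i=l}\rho_r\,e^{2\pi\mathrm i\,r_\perp\cdot q^{(a)}_\perp/M}.$$
Different $l$ are independent. Let $v_l$ be the least eigenvalue of the $m\times m$ covariance matrix of the $l$th coefficients, so that $\sum_lv_l\le1$. We claim that, for a constant $u_0$ and $u_0\le u\le n$,
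$$\sum_{l\le u}v_l\ge c(u/n)^B,\qquad\sum_{l\ge L-u}v_l\ge c(u/n)^B,\qquad B=d+2m-2.\tag{A1}$$
Here $c$ and $u_0$ depend on $R$, but $B$ does not.

By (S2), at least $u/C_0$ slices $r_i=l$ in each range contain a $(d-1)$-dimensional cube of side at least $u/C_0$. Consider $\sum_ac_ae^{2\pi\mathrm ir_\perp\cdot q_\perp^{(a)}/M}$ on such a cube, and single out one term. Every other term differs from it in some coordinate of $q_\perp$. That other term is annihilated by a shift of $\tau=\lfloor u/(2mRC_0)\rfloor$ in this coordinate, minus a unimodular constant. The same operation multiplies the chosen term by a factor of modulus at least $4\tau/M$.

After $m-1$ such operations, we see that the sum of squares over the cube is at least $cu^{d-1}(u/M)^{2m-2}|c_a|^2$ for each $a$. Dividing by $|S|$ and summing over the slices gives (A1).

The joint covariance of the coefficients dominates that of a *reference model*, in which all coefficients are independent with variances $v_l$. Let $1/2\le\varrho=|\zeta|<1$ and take $u=\max\{u_0,L/(4+4y)\}$. Then $u\le L/4$, $\varrho^u\ge c$ and $u/n\ge c/\ell$.

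In the reference model, (A1) shows that $Z(\zeta)$ and $Z^*(\zeta)$ have variances between $c\ell^{-B}$ and $1$. By Cauchy–Binet, the covariance determinant of $(Z(\zeta),\overline{Z^*(\zeta)})$ is
$$\sum_{l<l'}v_lv_{l'}\varrho^{2(l+L-l')}\big(1-\varrho^{2(l'-l)}\big)^2\ \ge\ c\,\ell^{-2B}\min(1,y)^2=:V(\zeta),$$
on keeping the terms $l\le u$, $l'\ge L-u$. The conditional variance of either value, given the other, is therefore at least $V(\zeta)$.

Choose $G_a=Z$ or $Z^*$ on each line. The weighted Kac–Rice formula [15, Theorem 6.4], extended by monotone convergence, states that for a nonnegative weight $\Xi$,
$$\mathbb E\sum_{G_a(\zeta_a)=0\ \forall a}\Xi=\int\mathbb E\Big[\Xi\prod_a|G_a'(\zeta_a)|^2\ \Big|\ G_a(\zeta_a)=0\ \forall a\Big]\frac{\prod_a\mathrm d^2\zeta_a}{\pi^m\det\Sigma}.$$
Here $\Sigma$ is the covariance of the values $G_a(\zeta_a)$, conjugated where necessary to be complex linear in $\rho$.

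Determinants and Schur complements are monotone in the covariance. So $\det\Sigma\ge c\prod\ell_a^{-B}$, and the conditional covariance of the values $G_a^*(\zeta_a)$ dominates $\operatorname{diag}V(\zeta_a)$. Splitting off independent Gaussians with these variances bounds the conditional mean of $\prod|G_a^*|^{-1/2}$ by $C\prod V(\zeta_a)^{-1/4}$. Each $G_a'/n$ is conditionally centered, with variance at most one. By Cauchy–Schwarz, the conditional mean of $\prod|G_a'/n|^{7/4}|G_a^*|^{-1/4}$ is at most $C\prod V(\zeta_a)^{-1/8}$.

Using $(\sum x)^{1/4}\le\sum x^{1/4}$ in (10), and summing over the $2^m$ choices of the $G_a$, we obtain
$$\mathbb E\prod_aY_i^{\rm near}(q^{(a)})^{1/4}\le C\prod_a\int_{1/2\le|\zeta|<1}(1+1/y)^{1/2}\,\ell_a^{(1-k+5B)/4}\,n^2\,\mathrm d^2\zeta .$$
After rescaling by $n$, these integrals are bounded if $k\ge5B+10$.

For $|\zeta|<1/2$, make the same calculation on a single line, where $v_l$ is the true variance. The extreme slices are nonempty, so $v_0,v_L\ge n^{-d}$. The variances above are then at least $n^{-d}$ and the determinant is at least $cn^{-2d}$, while $y,\ell\ge n/2$. Hence
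$$\mathbb E\,Y_i^{\rm far}(q)^{1/4}\le Cn^{2+(1-k+5d)/4}.$$
A union bound over $i$ and $q$ gives $\mathbb P(\Omega^c)\le Cn^{-A}$ if $k\ge4A+9d+9$. This completes the proof of (11).
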